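# Encapsulating Any Number of Slower Targets from the Sum of Their Fast-Decaying Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic control law with which memoryless, non-communicating robots encapsulate arbitrarily many colluding targets in the plane, although each sensor reads only the sum of all target signals. The law works at every target-to-robot speed ratio $\lambda<1$, which is the best possible range. It avoids collisions, has a time bound, and needs $O((1-\lambda)^{-1/2})$ sensors per robot regardless of the numbers of targets and robots. We assume exact readings of a known, regular signal $B$ whose local exponent $-rB'(r)/B(r)$ grows faster than $\log r$, as it does under exponential attenuation. We also assume that robots make instantaneous moves at self-chosen moments within a time step, that the encapsulation rings are wide enough, that targets neither overlap nor ram robots, and that an encapsulated target leaves with its robots. The growth rate $\log r$ is the threshold for pursuit in linear time. For regular signals below it, including all power laws, arbitrarily slow targets force superlinear time on a single robot with any fixed number of sensors, even if it has memory and randomness.

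## I. Introduction

A minimalist robot has no memory, exchanges no messages, and does not know where it is. It perceives the world through a few sensors, each of which reports an intensity. Sinhmar and Kress-Gazit [1] showed how a swarm of such robots can encapsulate moving targets, that is, place a prescribed number of robots in a ring around each of them. Their analysis keeps the targets so far apart that a robot never senses two at once.

Targets that want to escape have no reason to comply. Once their signals overlap, $p$ readings cannot determine the positions of more than $p/2$ targets. The gradient of the total signal may point at empty space, and the targets can reshape the signal as the robot moves. In this paper we ask whether a large group can exploit this confusion. The answer depends on how the signal decays. With fast decay, a fixed number of sensors gives nearly the same worst-case pursuit time as perfect information. With slow decay, no fixed number does.

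**Related Work:** The robot model was introduced in [2] for static targets and extended in [1] to moving ones, in both cases with non-overlapping signals. The speed ratios above one in [1] concern a target that escapes in a random direction, whereas our targets are adversarial. Time bounds are left open there.

The closest result is [3], which allows overlapping signals. It treats static targets and requires a separation between them that grows with their number. It also handles obstacles and a boundary, which we do not. Patra et al. [4] obtain encirclement and finite-time capture of a single slower evader using position information. Pursuit in a summed chemical field is modeled and simulated in [5].

We borrow several tools. Dividing the Fourier modes of a circular array by Bessel functions is phase-mode beamforming [6], and circular arrays have been used to estimate derivatives for source seeking [7]. Our beam is the classical Jackson kernel [8]. Letting signal strength set a waiting time is a device from wireless relay selection [9]. Our lower bound resembles active cloaking [10] and uses a graded basis of the kind studied in [11].

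**Contributions:** Under Assumptions 1–4 below, and for the fast and slow signals defined in Section II, we prove the following.

(i) For fast signals, a number of sensors independent of the number of targets emulates a compass that points to the nearest target (Lemma V.3).

(ii) A single robot that starts at distance $R$ from the nearest target then gets within a constant distance of some target in about $R/(1-\lambda)$ steps. The leading constant can be made arbitrarily close to optimal (Theorem V.7).

(iii) With wide enough rings, a swarm encapsulates all targets safely at every $\lambda<1$. Neither the number of sensors nor the ring radius depends on the numbers of targets and robots (Theorem V.7).

(iv) For slow signals, no single robot with a fixed number of sensors achieves linear time at any $\lambda>0$ (Theorem VI.1).

Our model differs from [1] in several respects. The plane has no boundary, target signals have no cutoff, moves are staggered within a step, and encapsulated targets are removed. Our minimum ring radius also contains a constant that we do not compute. Section VI shows that a deterministic law cannot achieve (iii) with strictly simultaneous moves.

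## II. Definitions

We follow the notation of [1] where possible and write $u(\phi)=(\cos\phi,\sin\phi)$.

**Environment:** The environment is $\mathbb R^2$ and time is discrete. The unit of length is a robot's maximum step.

**Robot:** A robot is a disk of radius $r_r\ge1$. In each step it may turn by any angle and then advance by at most $1$. It has $p$ isotropic sensors on its rim, at angles $\phi^k=2\pi k/p$ from its heading. It carries no information from one step to the next.

**Signal Sources:** Sensor $k$ returns two numbers. The target reading $z_g^k$ is the sum of $B(d)$ over all targets, where $d$ is the distance from the sensor to the target's center. The robot reading $z_r^k$ is positive if the center of another robot is at distance less than $\beta_r$ from the sensor, and is zero otherwise.

The function $B$ is smooth and positive, has $B'<0$, and tends to $0$. Its *decay rate* and *local exponent* are
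$$\kappa(r)=-B'(r)/B(r),\qquad b(r)=r\kappa(r).$$
We distinguish two classes by their behavior as $r\to\infty$.

- $B$ is **fast** if $b(r)/\log r\to\infty$, if $r^k\kappa^{(k)}=O(\kappa)$ for each $k\ge1$, and if $\kappa$ either stays bounded or tends to infinity.
- $B$ is **slow** if $b(r)/\log r\to0$, if $r^kb^{(k)}=o(b)$ for each $k\ge1$, and if $\liminf b>0$.

Attenuated signals $r^{-a}e^{-cr}$, Gaussians and stretched exponentials are fast. Power laws $r^{-a}$ with $a>0$ are slow. A signal with tail $\exp(-(\log r)^c)$ is fast for $c>2$ and slow for $1\le c<2$.

## III. Problem Formulation

There are $m$ targets, each a disk of radius $r_g>0$.

**Target Motion Model:** Each target moves at most $\lambda$ per step. All targets are controlled by one adversary, who sees the whole configuration and knows the control law.

**Target Encapsulation:** Target $g$ is encapsulated if, at the start of a step, at least $n_g$ robots are at a distance in $(r_g^{\rm safe},r_g^{\rm encap}]$ from it. Distances are measured between centers, and the two radii are the same for all targets. Put $n_*=\max_g n_g$ and $n_{\rm tot}=\sum_g n_g$.

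**Problem statement:** Given $n\ge n_{\rm tot}$ robots, encapsulate every target. At every time step, robots must be at least $r_r^{\rm safe}\ge 2r_r$ from each other and more than $r_g^{\rm safe}$ from every target. The initial configuration is arbitrary subject to these safety distances.

**Assumption 1.** Target disks do not overlap, and a target does not step to within $r_g^{\rm safe}$ of a robot. No other separation is required.

**Assumption 2.** In each step the robots act first and the targets last. A robot chooses from its target readings the moment at which it acts. At that moment it reads the robot signal and makes its move instantaneously. Robots that choose the same moment act one after another in an arbitrary order.

**Assumption 3.** An encapsulated target is removed together with $n_g$ robots from its ring. If several targets qualify, they are processed one at a time.

**Assumption 4.** Readings are exact, $B$ is known, and the range of the robot signal is set by
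$$\beta_r^2=(r_r^{\rm safe})^2+r_r^2-r_r. \tag{1}$$

We write $s=\beta_r+r_r$. A robot can sense another only if their centers are less than $s$ apart.

## IV. Approach

A robot does not try to locate any target. It estimates how the received signal is distributed over bearings, and it steers toward the peak of that distribution. The gradient would give the mean of the distribution instead, and there may be no target near the mean.

### A. Steering Direction

From its target readings, a robot selects one sensor and computes a range estimate $\hat\Psi$. We write $e$ for the unit vector from its center toward the selected sensor.

Suppose first that $\kappa$ is bounded. For an integer $M\ge3$, put $N=2M-2$ and
$$F(\theta)=\left(\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\right)^2,\qquad J(\theta)=F(\theta)^2=\sum_{|l|\le N}J_le^{il\theta}.$$
Here $F$ is a normalized Fejér kernel, so the coefficients $J_l$ are nonnegative and sum to $1$.

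A distant target at bearing $\theta$ produces on the rim a profile nearly proportional to
$$e^{\sigma\cos(\phi-\theta)}=\sum_{l\in\mathbb Z} I_{|l|}(\sigma)e^{il(\phi-\theta)},\qquad \sigma=r_r\kappa, \tag{2}$$
where $I_l$ is the modified Bessel function. The filter
$$G_\sigma(\phi)=\sum_{|l|\le N}\frac{J_l}{I_{|l|}(\sigma)}e^{il\phi}$$
turns this profile into the narrow beam $J$. The robot computes
$$\hat\sigma=r_r\kappa\big(B^{-1}(z_g^1)\big),\qquad \hat H(\alpha)=\frac1p\sum_{k=1}^p z_g^k\,G_{\hat\sigma}(\alpha-\phi^k).$$
It takes a maximizer $\hat\alpha$ of $\hat H$, selects the sensor nearest to $\hat\alpha$, and sets $\hat\Psi=B^{-1}(\hat H(\hat\alpha))$.

If $\kappa\to\infty$, the profile (2) is already narrow. The robot then selects the sensor with the largest reading $z$ and sets $\hat\Psi=B^{-1}(z)+r_r$. In both cases ties are broken by any fixed rule.

### B. Collision Avoidance

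A robot advances only if its selected sensor detects no other robot. Eq. (1) makes this test sufficient for safety, and it ensures that any detected robot is strictly ahead. Robots with smaller range estimates act earlier, so that a robot is not cut off by one that started appreciably behind it.

### C. Local Control Law

The parameters $M$ and $R_0$ are fixed in Section V.

**Algorithm 1** (one step of one robot)

1. If $\max_k z_g^k\ge B(2R_0)$, stay in place for this step. The robot *rests*.
2. Otherwise select a sensor $k$ and compute $\hat\Psi$ as in Section IV-A.
3. Wait for the fraction $\hat\Psi/(1+\hat\Psi)$ of the robots' part of the step.
4. If $z_r^k=0$, turn by $\phi^k$ and advance by $1$. Otherwise stay in place. The robot is then *blocked*.

For the analysis, we designate one robot detected by sensor $k$ as the *blocker* of a blocked robot.

## V. Convergence Guarantees

Throughout this section $B$ is fast. We first build a Lyapunov function for one robot and then treat the swarm.

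### A. A Lyapunov Function for Summed Signals

Let $w_j=r_ju_j$ be the vector from a robot's center $x$ to target $j$, where $u_j=u(\theta_j)$. Define
$$D=\min_j r_j,\quad U(\xi)=\sum_jB(|w_j-\xi|),\quad U_0=U(0),\quad \kappa_0=\kappa\big(B^{-1}(U_0)\big).$$
In this subsection, error terms refer to $D\to\infty$ with $B$, $r_r$, $r_g$, $M$ and $p$ fixed. They are uniform in the number and positions of the targets, in the robot's heading, and in displacements such as $\xi$ from any fixed bounded set.

**Lemma V.1.** *There is $\delta=\delta(D)\to0$ with the following properties. Call target $j$ near if $r_j\le(1+\delta)D$, and far otherwise.*

*(a) For all fixed $A,t\ge0$, we have $\sum_{\rm far}B(r_j-t)=O(D^{-A})B(D+t)$.*

*(b) We have $B^{-1}(U(\xi))=(1+o(1))D$ and $\kappa_0D\to\infty$. If $z$ and $z'$ are within a factor $e^{O(1+\kappa_0)}$ of $U_0$, then $B^{-1}(z)=(1+o(1))D$ and*
$$B^{-1}(z')-B^{-1}(z)=-(1+o(1))\,\kappa_0^{-1}\log(z'/z). \tag{3}$$

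*(c) For near $j$, we have $B(|w_j-\xi|)=B(r_j)e^{\kappa_0(u_j\cdot\xi+o(1))}$. If $\kappa$ is bounded, then more precisely*
$$B(|w_j-\xi|)=B(r_j)e^{\kappa_0u_j\cdot\xi}\big(1+E_j(\xi)\big),\qquad \nabla^kE_j=o(\kappa_0^k)\ \text{ for each }k\ge0. \tag{4}$$

*Proof.* Let $b_*=\inf_{r\ge D/2}b(r)$ and $\delta=\max\{(\log D/b_*)^{1/2},D^{-1/2}\}$. Then $\delta\to0$, $\delta D\to\infty$ and $\delta b_*/\log D\to\infty$. For $D/2\le r\le r'$ we have $B(r')\le B(r)(r/r')^{b_*}$. Since targets do not overlap, $O(r^2)$ of them lie within distance $r$.

(a) For large $D$, a far target has $(r_j-t)/(D+t)\ge1+\delta/2$. Hence
$$\sum_{\rm far}\frac{B(r_j-t)}{B(D+t)}\le(1+\delta/2)^{3-b_*}\sum_{\rm far}\Big(\frac{D+t}{r_j-t}\Big)^3=(1+\delta/2)^{3-b_*}O(D^2).$$
This decays faster than every power of $D$.

(b) For $|\xi|\le t$ and large $D$,
$$B(D+t)\le U(\xi)\le O(D^2)B(D-t)\le B\big((1-\delta)(D-t)\big).$$
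This gives the first claim, and $\kappa_0D\to\infty$ follows from $b\to\infty$. Because $r\kappa'=O(\kappa)$, the function $\log\kappa$ is Lipschitz in $\log r$. So $\kappa(r)=(1+o(1))\kappa_0$ whenever $r=(1+o(1))D$. Starting from $B^{-1}(U_0)$, a change of $O(1+\kappa_0)$ in $\log B$ therefore occurs within distance $O(1+1/\kappa_0)=o(D)$. The mean value theorem gives (3).

(c) Let $q_j(\xi)=\log B(|w_j-\xi|)-\log B(r_j)-\kappa_0u_j\cdot\xi$. Then $q_j(0)=0$ and $\nabla q_j=o(\kappa_0)$. For $k\ge2$, the regularity of $\kappa$ gives $\nabla^kq_j=O(\kappa_0D^{1-k})=o(\kappa_0^k)$. Both claims follow, with $E_j=e^{q_j}-1$. ∎

The next lemma says that at the peak of a beam pattern, most of the response comes from sources close to the beam axis.

**Lemma V.2.** *Let $\nu$ be a finite positive measure on the circle, with total mass $|\nu|$. Let $P(\alpha)=\int J(\alpha-\theta)\,d\nu(\theta)$ and $P_{\max}=\max P$. Then $P_{\max}\ge|\nu|/M^2$, and for every $\alpha$,*
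$$\int J(\alpha-\theta)\big(1-\cos(\alpha-\theta)\big)\,d\nu(\theta)\le\frac{43}{M^2}P_{\max}.$$

*Proof.* The mean of $F$ is $1/M$, so the mean of $J$ is at least $1/M^2$. This proves the first claim.

We have $J(\theta)\ge(2/\pi)^4$ for $|\theta|\le\pi/M$. Thus every arc of length $2\pi/M$ has mass at most $(\pi/2)^4P_{\max}$. Also $F(\theta)\le(2l-1)^{-2}$ when $(2l-1)\pi/M\le|\theta|\le\pi$ and $l\ge1$. Summing over arcs gives
$$\int F(\alpha-\theta)\,d\nu\le(\pi/2)^4(1+\pi^2/4)P_{\max}\le21.5\,P_{\max}.$$
Finally, $J(\theta)(1-\cos\theta)=2F(\theta)\sin^2(M\theta/2)/M^2\le2F(\theta)/M^2$. ∎

**Lemma V.3 (compass).** *Let $0<\varepsilon\le1/10$. There are $M$ and $p_0\le C\varepsilon^{-1/2}$, with $C$ depending only on $B$ and $r_r$, such that the following holds for each $p\ge p_0$. There are a radius $R_0$, independent of $m$, and a function $\Psi$ of the robot's center and the target centers, defined for $D\ge R_0$. Whenever the configurations involved have $D\ge R_0$:*

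1. *$|\Psi-D|\le\varepsilon D$ and $|\hat\Psi-\Psi|\le\varepsilon$.*
2. *If each target moves at most $\lambda\le1$, then $\Psi$ increases by at most $\lambda+\varepsilon$.*
3. *There is a vector $v$ with $|v|\le1$ and $v\cdot e\ge1-\varepsilon$ such that, with the targets fixed,*
$$\Psi(x+y)\le\Psi(x)-v\cdot y+\varepsilon\qquad\text{for all }|y|\le s.$$

*Proof.* **Case I: $\kappa$ is bounded.** Let $\bar\kappa=1+\limsup\kappa$ and $\eta=2r_rM^22^{-N}$. Take the least $M\ge3$ with
$$175/M^2\le\varepsilon,\qquad5\eta\le\varepsilon,\qquad\bar\kappa\eta\le1/4,\qquad r_r\bar\kappa\le N.$$
Put $p_0=3N$, which is at most $C\varepsilon^{-1/2}$.

*Step 1: the ideal filter.* Let $\sigma=r_r\kappa_0$, and define
$$\mathcal L_\alpha f=\frac1{2\pi}\int_0^{2\pi}f(r_ru(\phi))G_\sigma(\alpha-\phi)\,d\phi,\qquad \|f\|=\max_{0\le k\le N+1}\kappa_0^{-k}\sup_{|\xi|\le r_r}|\nabla^kf|.$$
By (2), $\mathcal L_\alpha$ maps $e^{\kappa_0u(\theta)\cdot\xi}$ to $J(\alpha-\theta)$.

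For $l\ge0$, the power series of $I_l$ gives
$$I_l(\sigma)\ge\frac{(\sigma/2)^l}{l!},\qquad \frac{I_{l+1}(\sigma)}{I_l(\sigma)}\le\frac{\sigma}{2l+2},$$
and shows that $\sigma I_l'/I_l$ is bounded for bounded $\sigma$. We also use that $I_l(\sigma)$ decreases in $l$ [12].

A polynomial of degree less than $|l|$ has no $l$-th Fourier mode on the rim. By Taylor's theorem, the $l$-th mode of $f$ is therefore $O(\kappa_0^{|l|}\|f\|)$. So each of the $2N+1$ terms of $\mathcal L_\alpha f$ is $O(\|f\|)$. It follows that
$$\text{multiplying }\sigma\text{ by }1+O(1/D)\text{ changes }\mathcal L_\alpha f\text{ by }O(\|f\|/D)=o(\kappa_0)\|f\|. \tag{5}$$

Since $G_\sigma=O(\kappa_0^{-N})=O(D^N)$, Lemma V.1(a) shows that far targets contribute $o(\kappa_0)U_0$ to every filtered quantity below. For near $j$, write $f_j(\xi)=B(|w_j-\xi|)$. By (4),
$$\|f_j\|=O(B(r_j)),\qquad\|f_j-B(r_j)e^{\kappa_0u_j\cdot\xi}\|=o(B(r_j)). \tag{6}$$
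Consequently
$$\mathcal L_\alpha U=P(\alpha)+o(U_0),\qquad\text{where } P(\alpha)=\sum_{\rm near}B(r_j)J(\alpha-\theta_j). \tag{7}$$

We define
$$H=\max_\alpha\mathcal L_\alpha U,\qquad\Psi=B^{-1}(H).$$
These do not depend on the robot's heading. By (7) and Lemma V.2,
$$(1-o(1))U_0/M^2\le H\le(1+o(1))U_0.$$
Lemma V.1(b) then gives $\Psi=(1+o(1))D$.

*Step 2: the robot's filter.* We measure all angles from the robot's heading. Since $p>2N$, replacing the integral in $\mathcal L_\alpha$ by the average over the sensors is exact on polynomials of degree at most $N$. For general $f$, Taylor's theorem shows that each term changes by $O(\kappa_0\|f\|)$. In particular, (5) also holds for the sensor average.

For $f=e^{\kappa_0u(\theta)\cdot\xi}$ we need a sharper bound. The error comes only from modes of (2) of order at least $p-N\ge2N$, so it is at most
$$2\sum_{l\ge2N}\frac{I_l(\sigma)}{I_N(\sigma)}\le\frac{\sigma}{N+1}\,2^{2-N}\le\sigma2^{-N}.$$

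By Lemma V.1, $z_g^1=U_0e^{O(\kappa_0)}$. Then (3) gives $B^{-1}(z_g^1)=B^{-1}(U_0)+O(1)$, and so $\hat\sigma=\sigma(1+O(1/D))$. Combining these estimates with (6), we obtain for large $D$
$$|\hat H(\alpha)-\mathcal L_\alpha U|\le\kappa_0\big(r_r2^{-N}+o(1)\big)U_0\le\kappa_0\eta H.$$
By (3), $|\hat\Psi-\Psi|\le2\eta+o(1)$, which completes property 1. We also get
$$\mathcal L_{\hat\alpha}U\ge(1-2\kappa_0\eta)H\ge\max\{\tfrac12,\,e^{-4\kappa_0\eta}\}\,H. \tag{8}$$

*Step 3: displacements.* Let a motion of the robot or of the targets replace each $w_j$ by $w_j-t_j$, with the $t_j$ bounded. Primes denote the new quantities. Fix any $\alpha$ with $\mathcal L_\alpha U\ge H/2$, and define probability weights on the near targets by
$$\mu_j=B(r_j)J(\alpha-\theta_j)/P(\alpha).$$
By (4),
$$f_j(\xi+t_j)-e^{\kappa_0u_j\cdot t_j}f_j(\xi)=B(r_j)e^{\kappa_0u_j\cdot(\xi+t_j)}\big(E_j(\xi+t_j)-E_j(\xi)\big).$$
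The $k$-th derivatives of the last factor are $o(\kappa_0^{k+1})$. So the right side has norm $o(\kappa_0)B(r_j)$, and
$$\mathcal L_\alpha U'-\mathcal L_\alpha U=\sum_{\rm near}\big(e^{\kappa_0u_j\cdot t_j}-1\big)\mathcal L_\alpha f_j+o(\kappa_0)U_0.$$
The factors in parentheses are $O(\kappa_0)$. By (6) and (7), we may therefore replace $\mathcal L_\alpha f_j$ by $\mu_j\mathcal L_\alpha U$ within the same error. This gives
$$\mathcal L_\alpha U'=(\mathcal L_\alpha U)\sum_{\rm near}\mu_je^{\kappa_0u_j\cdot t_j}+o(\kappa_0)U_0.$$

As in Step 2, $U_0'=U_0e^{O(\kappa_0)}$ implies $\sigma'=\sigma(1+O(1/D))$. So (5) gives $H'\ge\mathcal L_\alpha U'-o(\kappa_0)U_0$. Since $\mathcal L_\alpha U$ is comparable to $U_0$, Jensen's inequality yields
$$H'\ge(\mathcal L_\alpha U)\exp\Big(\kappa_0\Big[\sum_{\rm near}\mu_j\,u_j\cdot t_j-o(1)\Big]\Big). \tag{9}$$

*Step 4: properties 2 and 3.* For property 2, let $\alpha$ maximize $\mathcal L_\alpha U$. Since $u_j\cdot t_j\ge-\lambda$, (9) and (3) give $\Psi'\le\Psi+\lambda+o(1)$.

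For property 3, take $\alpha=\hat\alpha$, $t_j=y$ and $v=\sum\mu_ju_j$. Then (8), (9) and (3) give
$$\Psi(x+y)\le\Psi(x)-v\cdot y+4\eta+o(1).$$
By (7) and (8), $P(\hat\alpha)\ge(\frac12-o(1))P_{\max}$. Lemma V.2 therefore gives $\sum\mu_j(1-\cos(\hat\alpha-\theta_j))\le87/M^2$ for large $D$. As $|e-u(\hat\alpha)|\le\pi/p\le1/M$,
$$1-v\cdot e=\tfrac12\sum\mu_j|u_j-e|^2\le\sum\mu_j|u_j-u(\hat\alpha)|^2+\frac1{M^2}\le\frac{175}{M^2}\le\varepsilon.$$

**Case II: $\kappa\to\infty$.** Take $p_0=\lceil\pi\sqrt{r_r/\varepsilon}\,\rceil$, so that $r_r(1-\cos(\pi/p))\le\varepsilon/2$. Put $\Psi=B^{-1}(U_0)$. Constant factors are now $e^{o(\kappa_0)}$. So for bounded $t_j$, Lemma V.1 gives
$$\sum_jB(|w_j-t_j|)=e^{o(\kappa_0)}\sum_{\rm near}B(r_j)e^{\kappa_0u_j\cdot t_j}.$$
Property 2 follows from this and (3).

The near targets within angle $\pi/p$ of some sensor direction contribute at least $U_0/(2p)$ to $U_0$. Hence the largest reading $z=U(r_re)$ satisfies
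$$r_r\cos(\pi/p)-o(1)\le\kappa_0^{-1}\log(z/U_0)\le r_r+o(1). \tag{10}$$
Together with Lemma V.1(b), this proves property 1.

Take probability weights $\mu_j\propto B(r_j)e^{\kappa_0r_ru_j\cdot e}$ on the near targets, and let $v=\sum\mu_ju_j$. Jensen's inequality gives
$$\kappa_0^{-1}\log(U(y)/z)\ge v\cdot(y-r_re)-o(1).$$
At $y=0$, this and (10) give $v\cdot e\ge\cos(\pi/p)-o(1)$. For general $y$, they give $\kappa_0^{-1}\log(U(y)/U_0)\ge v\cdot y-\varepsilon/2-o(1)$. Property 3 now follows from (3).

In both cases, we finish by choosing $R_0$ large enough to absorb the $o(1)$ terms. ∎

### B. Safety and Progress of the Swarm

Fix $0\le\lambda<1$ and
$$0<\varepsilon\le\min\Big\{\frac{1-\lambda}{10},\frac1{200s^2}\Big\},\qquad\gamma=1-\lambda-5\varepsilon,\qquad h=s+2,\qquad\Lambda=n_*h. \tag{11}$$
Take $M$, $p$ and $R_0$ from Lemma V.3. Enlarge $R_0$ so that $R_0\ge\max\{10s,r_g^{\rm safe}\}$ and so that no robot with $D\ge3R_0$ rests. The latter is possible by Lemma V.1(b). Conversely, a robot that does not rest has $D>2R_0-r_r$, so Lemma V.3 applies to it.

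**Lemma V.4.** *Algorithm 1 preserves both safety distances. If $w$ is the vector from a blocked robot to its blocker at the moment of blocking, then $|w|<s$ and $e\cdot w>1/2$.*

*Proof.* A robot that moves ends more than $2R_0-r_r-1>r_g^{\rm safe}$ from every target. The targets respect this distance by Assumption 1.

Let $w$ be the vector from a moving robot to any other robot. Then $|w|\ge r_r^{\rm safe}$ and $|w-r_re|\ge\beta_r$. By (1),
$$|w-e|^2=\Big(1-\frac1{r_r}\Big)|w|^2+\frac1{r_r}|w-r_re|^2-(r_r-1)\ge(r_r^{\rm safe})^2.$$

For a blocker we have $|w-r_re|<\beta_r$. This gives $|w|<s$ and $2r_r\,e\cdot w>(r_r^{\rm safe})^2+r_r^2-\beta_r^2=r_r$. ∎

Define the *level* of a robot as $V=\max\{\Psi-4R_0,0\}$ if $D\ge R_0$, and as $V=0$ otherwise. By Lemma V.3,
$$D\le5R_0+2V,\qquad\text{and}\qquad V>0\ \Rightarrow\ D>3R_0+s. \tag{12}$$
In particular, resting robots have level zero.

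Let $V_i$ and $V_i^+$ be the levels of robot $i$ at the start and end of a step, before any removal. Let $V_{(k)}$ be the $k$-th smallest level, with $V_{(0)}=0$.

**Lemma V.5.** *Every robot $i$ satisfies $V_i^+\le V_i+1$ and at least one of the following.*

*(a) $V_i^+\le\max\{V_i-\gamma,\,h-1\}$.*

*(b) Robot $i$ has a blocker $j$ with $V_i^+\le V_j+h-1$, and either $V_j<V_i$ or $V_j^+\le V_i-\gamma$.*

*Any family of nonnegative levels with these properties satisfies*
$$V^+_{(k)}\le\max\{V_{(k)}-\gamma,\ V_{(k-1)}+h-1\}. \tag{13}$$

*Proof.* By Lemma V.3 and (12), the targets' motion raises a level by at most $\lambda+\varepsilon$. A robot's own move takes its level from $V$ to at most $\max\{V-1+2\varepsilon,0\}$. Thus $V_i^+\le V_i+1$, and (a) holds if $i$ moves or if $V_i\le1$.

In the remaining case, $V_i>1$ and $i$ has a blocker $j$, located at $x_i+w$ at that moment. Applying property 3 at $x_i+w$ gives $V_i\le V_j+s+\varepsilon$, since any move already made by $j$ did not raise its level. Hence $V_i^+\le V_j+h-1$.

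Now apply property 3 at $x_i$. Since $|v-e|\le\sqrt{2\varepsilon}$, Lemma V.4 gives
$$\Psi(x_i+w)\le\Psi(x_i)-\tfrac12+s\sqrt{2\varepsilon}+\varepsilon<\Psi(x_i). \tag{14}$$
If $V_j\ge V_i$, then (14) shows that $j$ has already moved in this step. So $\hat\Psi_j\le\hat\Psi_i$, which implies $V_j\le V_i+2\varepsilon$. Therefore
$$V_j^+\le V_i+2\varepsilon-(1-2\varepsilon)+(\lambda+\varepsilon)=V_i-\gamma.$$
This proves (b).

To prove (13), order the robots by level and let $i$ be the $k$-th. The first $k-1$ robots end at or below $V_{(k-1)}+1$. We need one more robot that ends at or below the right side of (13). If (a) holds for $i$, or if its blocker is among the first $k-1$, we take $i$. Otherwise the blocker has $V_j\ge V_i$, and we take $j$. ∎

The next lemma shows that a robot close to the targets can be held back only by a queue long enough to encapsulate one of them. Put $\tau=\lceil3\Lambda/\gamma\rceil$, and assume
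$$r_g^{\rm encap}\ge5R_0+15\Lambda/\gamma. \tag{15}$$

**Lemma V.6.** *If $V_i(t_0)\le3\Lambda$, then $V_i(t)\le2\Lambda$ for all $t\ge t_0+\tau$, as long as no target is encapsulated from time $t_0$ on.*

*Proof.* Shift time so that $t_0=0$, and let $f(t)=\max\{V_i(0)-\gamma t,0\}$. It suffices to show that
$$V_i(T)\le f(T)+\Lambda\qquad\text{for }0\le T\le\tau. \tag{16}$$
Indeed, (16) gives $V_i(\tau)\le\Lambda$, and we can then apply (16) to successive windows of length $\tau$.

Fix $T\le\tau$. We first collect the robots that delay $i$. Put $S_T=\{i\}$. For $t<T$, let $S_t$ be the smallest set that contains $S_{t+1}$ and contains the step-$t$ blocker of each of its blocked members. Write $S=S_0$.

Suppose $|S|\ge n_*$, and consider the first $n_*$ robots collected. Each is joined to $i$ by a chain of fewer than $n_*$ blockings at nonincreasing times. At the start of a step, a robot and its blocker are within $s+1$, and robots travel at most $1$ per step. So at time $0$ all these robots are within $n_*(s+1)+2\tau$ of robot $i$. By (12), they are all within $5R_0+7\Lambda+2\tau\le r_g^{\rm encap}$ of one target. That target is encapsulated, a contradiction. Hence $|S|<n_*$.

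Define auxiliary levels on $S$ by $W_j(0)=V_j(0)$ and
$$W_j(t+1)=\begin{cases}V_j(t+1),&j\in S_t,\\ \max\{W_j(t)-\gamma,0\},&j\notin S_t.\end{cases}$$
For $j\in S_t$, these agree with the true levels at times $t$ and $t+1$, and the same holds for the blocker of $j$. All other members satisfy alternative (a) of Lemma V.5. So $W$ satisfies (13).

Let $\ell(t)\le|S|$ be the largest integer such that $W_{(k)}(t)\le f(t)+kh$ for all $k\le\ell(t)$. We have $\ell(0)\ge1$, and $\ell$ is nondecreasing by (13).

We claim that $V_i(t)\le f(t)+\ell(t)h$. This is clear at time $0$. If it holds at time $t$, then
$$V_i(t+1)\le f(t+1)+\ell(t)h+2\le f(t+1)+(\ell(t)+1)h.$$
If $\ell$ increases, the claim follows. If it does not, the maximality of $\ell(t+1)$ forces $i$ to be among the $\ell(t+1)$ lowest robots, and the claim follows again. Since $\ell\le n_*$, we obtain (16). ∎

### C. Encapsulation

**Theorem V.7.** *Let $B$ be fast, let $0\le\lambda<1$, and let Assumptions 1–4 hold. Choose $\varepsilon$, $\gamma$ and $\Lambda$ as in (11). There is $p_0=O(\varepsilon^{-1/2})$ such that for every $p\ge p_0$, Algorithm 1 with suitable $M$ and $R_0$ has the following properties against every target strategy. None of $p_0$, $M$, $R_0$ depends on $m$, $n$ or the $n_g$.*

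1. *A lone robot at distance $R$ from the nearest target comes within $5R_0$ of some target in at most $\lceil(1+\varepsilon)R/\gamma\rceil$ steps.*
2. *Suppose that $n\ge n_{\rm tot}$ and that (15) holds. Then the safety distances hold at every step, and all targets are encapsulated in finite time. From any configuration in which every robot is within $R$ of some target, the next encapsulation occurs within*
$$\frac{(1+\varepsilon)R+7n_{\rm tot}\Lambda}{\gamma}\ \text{ steps.}$$

*Proof.* A lone robot is never blocked, so its level satisfies $V^+\le\max\{V-\gamma,1\}$. Initially $V\le(1+\varepsilon)R$. Once $V\le1$, we have $D\le(4R_0+1)/(1-\varepsilon)\le5R_0$. This proves part 1.

For part 2, safety is Lemma V.4. Put
$$A_k(t)=(1+\varepsilon)R+3\Lambda+5k\Lambda-\gamma t.$$
We show by induction on $k$ that, until a target is encapsulated,
$$V_{(k)}(t)\le\max\{A_k(t),2\Lambda\}. \tag{17}$$
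The case $k=0$ is trivial. Assume (17) for $k-1$. Induction on $t$ using (13) gives
$$V_{(k)}(t)\le\max\{A_{k-1}(t),2\Lambda\}+h. \tag{18}$$

Let $t_0\ge1$ be the first time at which $A_{k-1}(t_0)\le2\Lambda$. For $t<t_0+\tau$, we have $A_{k-1}(t)>2\Lambda-\gamma\tau$. The right side of (18) is then at most $A_{k-1}(t)+\gamma\tau+h\le A_k(t)$.

At time $t_0$, (18) shows that $k$ robots have level at most $3\Lambda$. By Lemma V.6, they all have level at most $2\Lambda$ from time $t_0+\tau$ on. This proves (17).

Within the stated number of steps, $A_{n_{\rm tot}}$ falls to $2\Lambda$ or below. If no encapsulation has occurred earlier, then (17), (12) and (15) place $n_{\rm tot}$ robots each in the ring of some target. By the pigeonhole principle, some target $g$ has at least $n_g$ of them.

Removing that target preserves $n\ge n_{\rm tot}$ and (15), so the argument can be repeated until no target remains. ∎

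Taking the largest $\varepsilon$ allowed by (11) gives $p_0=O((1-\lambda)^{-1/2})$, with a constant that depends on $B$, $r_r$ and $r_r^{\rm safe}$.

A single target that flees in a straight line keeps any robot at distance at least $R-(1-\lambda)t$ at time $t$. So the range $\lambda<1$ cannot be enlarged. For the same reason, the leading constant in part 1 tends to the optimal value $1/(1-\lambda)$ as $\varepsilon\to0$.

## VI. Limits of the Guarantees

**Effect of slow decay:** For a slow signal, a distant crowd can cancel the readings of a nearby target exactly, using arbitrarily small movements.

**Theorem VI.1.** *Let $B$ be slow, and fix $\lambda>0$, $\rho>0$ and $K\ge1$. Consider one robot with $p$ sensors at any fixed distinct points of its body. Its controller may use unlimited memory, randomness, and its own position and heading. For all large $R$, there are finitely many targets, one of them within distance $R$ of the robot, and a target strategy of speed at most $\lambda$ obeying Assumption 1, with the following property. With probability at least $9/10$, the robot stays farther than $\rho$ from every target during the first $KR$ steps.*

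*If $B(r)=r^{-a}$, the same holds with $K=R^{1/(2p+2a)}$.*

*Proof.* Let the robot start at the origin, and put $L=KR$ and $R'=R/(10K)$. In both cases $R'\to\infty$. Error terms now refer to $R\to\infty$.

Place a target, called a *jammer*, at each point $y$ of the lattice $(2r_g+1)\mathbb Z^2$ with $3L\le|y|\le6L$. We call these points the jammers' homes. One further target, the *hidden target*, sits still at a point $y_0$ with $|y_0|\le R$.

*Masking claim.* Let the robot have any heading and any center $x$ with $|x|\le L$ and $|x-y_0|\ge R'$. Then the jammers can be displaced from their homes by $o(1)$, uniformly in these choices, so that all $p$ readings equal those of the undisplaced jammers alone.

We first deduce the theorem. Run the controller for $\lfloor L\rfloor$ steps in the world that contains only undisplaced jammers. The $R'$-neighborhood of its path has area at most $2R'L+\pi R'^2<\pi R^2/10$. By averaging, some $y_0$ with $|y_0|\le R$ lies outside this neighborhood with probability at least $9/10$.

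Put the hidden target there. Before each reading, let the jammers take the positions given by the claim, and let them stop if the claim ever ceases to apply. For large $R$, their displacements are below $\min\{\lambda,1\}/2$. They therefore obey the speed limit and do not overlap.

With probability at least $9/10$, the robot receives the same readings in both worlds and follows the same path. It then stays at least $R'$ from the hidden target and at least $2L-1$ from each jammer. It remains to prove the claim.

*Step 1: a graded basis for the readings.* Work in the robot's frame, with sensors at $\xi_1,\dots,\xi_p$. Let $C_k$ be the space of $c\in\mathbb R^p$ such that $\sum_lc_lf(\xi_l)=0$ for every polynomial $f$ of degree less than $k$. Then $\mathbb R^p=C_0\supseteq\dots\supseteq C_p=\{0\}$.

Choose a basis $c^1,\dots,c^p$ of $\mathbb R^p$ and orders $k_i<p$ such that the vectors of order $k$ lie in $C_k$ and form a basis of $C_k/C_{k+1}$. Define
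$$\Phi_i(w)=\sum_lc^i_lB(|w-\xi_l|),\qquad\mathcal D_i=\frac1{k_i!}\sum_lc^i_l(-\xi_l\cdot\nabla)^{k_i}.$$
By the choice of basis, the operators $\mathcal D_i$ are linearly independent. Two target configurations give the same readings exactly when, for each $i$, they give the same sum of $\Phi_i$ over their targets.

Identify the plane with $\mathbb C$. On radial functions, both $w\partial$ and $\bar w\bar\partial$ act as $\frac12r\frac d{dr}$. Since $B$ is slow, $(r\frac d{dr})^kB=((-b)^k+o(b^k))B$. Using $w^k\partial^k=\prod_{l=0}^{k-1}(w\partial-l)$, we get
$$\partial^k\bar\partial^{k'}B(|w|)=(-1)^{k+k'}(1+o(1))\,(b/2)_k\,(b/2)_{k'}\,\frac{B(|w|)}{w^k\bar w^{k'}}, \tag{19}$$
where $(\cdot)_k$ is the rising factorial and $b=b(|w|)$.

In particular, $\nabla^kB=O(\kappa^kB)$. Since $\kappa\to0$, Taylor's theorem gives
$$\nabla^k\Phi_i=\nabla^k\mathcal D_iB+O(\kappa^{k_i+k+1}B)=O(\kappa^{k_i+k}B). \tag{20}$$

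*Step 2: the jammers control every reading.* Let $w_j$ range over the homes, measured from the robot, with $4L\le|w_j|\le5L$. Every lattice point in this annulus is a home. Define
$$X_i(w)=\Big(\frac L{b(L)}\Big)^{k_i+1}\frac{\nabla\Phi_i(w)}{B(|w|)},\qquad\Gamma_{il}=\frac1{L^2}\sum_jX_i(w_j)\cdot X_l(w_j).$$
On the annulus, $b(|w|)=(1+o(1))b(L)$, so the $X_i$ are bounded.

We claim that the least eigenvalue of $\Gamma$ is at least some $c_0>0$, for all large $L$ and all poses of the robot. If not, there is a sequence with $L\to\infty$ and unit vectors $c$ along which $c^{\mathsf T}\Gamma c\to0$. We may assume that $c$ converges and that $b(L)$ converges in $(0,\infty]$.

Represent the gradient of a real function by $2\bar\partial$. By (19) and (20), $X_i(L\zeta)$ converges uniformly on $4\le|\zeta|\le5$ to a polynomial $Q_i$ in $1/\zeta$ and $1/\bar\zeta$. This polynomial arises from $2\bar\partial\mathcal D_i$ by replacing each monomial $\partial^k\bar\partial^{k'}$ with a nonzero multiple of $\zeta^{-k}\bar\zeta^{-k'}$. The multiple depends only on $k$, $k'$ and the limit of $b(L)$.

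The $Q_i$ are therefore linearly independent functions on the annulus. But the Riemann sums $c^{\mathsf T}\Gamma c$ converge to a positive multiple of $\int|\sum_ic_iQ_i|^2>0$, a contradiction.

*Step 3: exact cancellation.* For $c\in\mathbb R^p$ with $|c|\le1$, displace the jammer at $w_j$ by
$$t_j=\frac{B(5L)}{B(|w_j|)}\sum_lc_lX_l(w_j)=O(|c|),$$
and leave the other jammers at home. Let $w_0$ be the position of the hidden target in the robot's frame. Define
$$\omega_i=\frac{(L/b(L))^{k_i+1}}{L^2B(5L)},\qquad\Theta_i(c)=\omega_i\sum_j\big[\Phi_i(w_j+t_j)-\Phi_i(w_j)\big],\qquad q_i=\omega_i\Phi_i(w_0).$$
We must solve $\Theta(c)=-q$. There are $O(L^2)$ terms in the sum, so Taylor's theorem and (20) give $\Theta(c)=\Gamma c+O(|c|^2)$.

Let $b^*$ be the maximum of $b$ on $[R',5L]$. Then $B(R')/B(5L)\le(5L/R')^{b^*}$, and $5L/R'=50K^2$. Since $R'\le|w_0|\le2L$, (20) gives
$$|q|=O\big(L^{-1}(b^*)^p(50K^2)^{p+b^*}\big).$$
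For fixed $K$, this is $L^{-1+o(1)}$ because $b^*=o(\log L)$. For $B=r^{-a}$ and $K=R^{1/(2p+2a)}$, it is $O(1/K)$. In both cases $q\to0$.

For large $R$, the continuous map $c\mapsto c-\Gamma^{-1}(\Theta(c)+q)$ therefore sends the ball $|c|\le2|q|/c_0$ into itself. By Brouwer's theorem it has a fixed point. That point solves $\Theta(c)=-q$, and its displacements are $O(|q|)=o(1)$. ∎

The two theorems meet at $b\approx\log r$ for one reason. A disk of radius $r$ holds polynomially many targets, and doubling the distance weakens a signal by a factor of roughly $2^{b}$. A more distant crowd is thus negligible when $b\gg\log r$, and can dominate when $b\ll\log r$.

**Effect of the order of moves:** Suppose that all robots sense and move at the same instant under a deterministic law. Place them with $n$-fold rotational symmetry around one static target. The symmetry persists, so safety keeps them at distance at least $nr_r^{\rm safe}/(2\pi)$ from the target. No ring radius independent of $n$ can then work, and some form of symmetry breaking is necessary.

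The waiting rule of Algorithm 1 is not needed for $\lambda<1/2$. Suppose the adversary chooses the order in which the robots act. Then (14) alone proves Lemma V.5 with $\gamma=\frac12-\lambda-s\sqrt{2\varepsilon}-2\varepsilon$. Theorem V.7 holds with this $\gamma$ whenever it is positive.

## VII. Conclusion

For fast-decaying signals, and under Assumptions 1–4, superposition does not protect a group of targets from a minimalist swarm. A number of sensors independent of the size of the group suffices for safe encapsulation in wide enough rings, at every speed ratio below one. For slowly decaying signals, superposition does give protection: arbitrarily slow targets can delay a single robot by an unbounded factor.

Several questions remain open. We do not know whether memoryless robots need order $(1-\lambda)^{-1/2}$ sensors, or what happens when $b(r)$ is comparable to $\log r$. For power laws we have ruled out linear time, but not eventual capture. Practical use would also require explicit bounds on $R_0$ and a treatment of noise, obstacles and moves of positive duration.
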